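\documentclass{amsart}

\usepackage{amsmath,amsthm}
\usepackage{amssymb,amsfonts}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Span}{\operatorname{Span}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}

\title{Optimal portfolios with few contracts in commodity futures markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A logarithmic investor holds at most $k$ futures contracts at a time, with freely chosen maturities, in a market with $n$ non-redundant Brownian factors and an affine realization of dimension $d$. For $k\le n/2$ and $\eps\le1/2$, we ask for the least $d$ at which she can keep the fraction $1-\eps$ of the optimal excess growth for every constant market price of risk. For volatilities equal to one exponential times polynomials, the answer is $n\eps^{1-n/(2k)}$, up to powers of $(n/k)\log(1/\eps)$. The lower bound extends to all quasi-exponential volatilities, provided that the maturity range times the width of the spectrum, and the logarithm of the leverage, are $O(d)$. Exact optimality requires at least $n/2$ contracts for almost every market price of risk, and we construct a realization of dimension at most $3n+1$ in which $\lceil n/2\rceil$ always suffice.
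\end{abstract}

\maketitle

\section{Introduction}

A commodity futures market lists contracts for many delivery dates, and their prices are moved by common random factors. Opening a position costs nothing, but every position ties up margin and has to be monitored and rolled over. An investor therefore has reason to hold few contracts. Unlike an investor in stocks, she selects them from a one-parameter family. Each contract gives her two decision variables, the size of the position and its time to maturity.

In this paper we study how many contracts an optimal or nearly optimal portfolio must contain. Our point of departure is the work of Benth and Lempa \cite{BL}. Building on \cite{Tappe}, see also \cite{BBL}, they show that a futures curve with $n$ Brownian factors and quasi-exponential volatilities has an affine realization of some dimension $d$. They reduce the portfolio problem to one with $d$ controls, and connect these to $d$ benchmark contracts. It is well known from bond markets that $n$ suitably chosen maturities already span the risk, see \cite{CT,ET}. The question is how far below $n$ one can go. Dokuchaev and Haussmann \cite{DH} study investors who hold a limited number out of finitely many stocks, and show that one should select the stocks with the largest market price of risk. This turns the question into one of sparse approximation. For finite dictionaries, lower bounds on the approximation error are proved in \cite{FRGR,AT}, and matching dictionaries of exponential size are found in \cite{JK}. These bounds count subsets of the dictionary, so they say nothing about a continuum of maturities. Exact representation by points of a curve is the subject of the theory of real rank, see \cite{Blekherman,BS}. Approximation by algebraic sets can be treated with the general tube and covering estimates of \cite{Lotz,ZK}. These do not apply directly to general quasi-exponential curves, and for polynomial curves they miss the threshold found here, as we explain in Section 3.

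We make two contributions. The first is a lower bound. Let a logarithmic investor hold at most $k\le n/2$ contracts at a time, and let $0<\eps\le1/2$. Put
\[ d_*=n\,\eps^{1-n/(2k)},\qquad \ell=\frac nk\log\frac1\eps . \]
Suppose that the maturities are at most $Y$, that the leverage is at most $L$, and that the exponents of the volatility lie within distance $\Lambda$ of a real number. We show that the investor loses more than the fraction $\eps$ of the optimal excess growth, for all directions of the market price of risk $\psi$ outside a set of measure
\[ e^{|\psi|^2T}\left(C\ell^{10}\,\frac{d+\Lambda Y+\log L}{d_*}\right)^k . \]
Here $T$ is the horizon, the volatility may depend on the state, and the maturities may be revised continuously. If the volatility is one exponential times polynomials, no bound on maturity or leverage is needed. For arbitrary real exponents, the bound on maturity can be dropped at a polynomial cost in $d$. The second contribution is a construction which shows that $d_*$ is the true threshold, up to powers of $\ell$. There is a model with $\Lambda=0$ and $d\le C\ell^5d_*$ in which $k$ contracts, with leverage at most $16k$, lose at most $\eps$ for every $\psi$. The same method gives a model with $d\le3n+1$ in which $\lceil n/2\rceil$ contracts are exactly optimal for every $\psi$, and this number cannot be lowered. Thus a larger realization can reduce the number of contracts needed, but only logarithmically.

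The paper proceeds as follows. Section 2 formulates the portfolio problem with few contracts. Section 3 contains the geometric estimates and the construction. In Section 4 we return to the portfolio problem and prove the main results.

\section{The Portfolio Problem with Few Contracts}

\subsection{Futures Price Models}
Fix $\alpha>0$. As in \cite{BL}, the futures curve is a function of the time to maturity $y\ge0$. It lies in the Hilbert space $H_\alpha$ of absolutely continuous functions with
\[ \|h\|_\alpha^2=|h(0)|^2+\int_0^\infty e^{\alpha y}|h'(y)|^2dy<\infty . \]
We write $A=\partial/\partial y$, $S_th=h(\cdot+t)$ and $\delta_yh=h(y)$. The Euclidean norm is denoted by $|\cdot|$. The letter $C$ denotes absolute constants, whose values may change from line to line.

\begin{definition}\label{def:model}
An \emph{$(n,d)$-model} consists of a $d$-dimensional space $\mathcal V\subset H_\alpha$ which is invariant under $A$, and bounded Lipschitz maps $\sigma_1,\dots,\sigma_n:H_\alpha\to\mathcal V$ whose values at each $h$ are linearly independent. Its \emph{spectrum} is the set of complex eigenvalues of $A$ on $\mathcal V$, and $\Lambda$ is the least radius of a closed disc with real centre containing the spectrum. The model is \emph{Gaussian} if the maps $\sigma_j$ are constant. It is a \emph{Laguerre model} if
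\[ \mathcal V=\{e^{-ay}p(y): p\text{ is a polynomial of degree less than }d\} \]
for some $a>\alpha/2$.
\end{definition}

This covers the models of \cite[Proposition 3.6]{BL} in which no factor is redundant. Let $W$ be an $n$-dimensional Brownian motion under the martingale measure $\mathbf Q$, with respect to a filtration satisfying the usual conditions. The futures curve is the mild solution of
\[ df_t=Af_t\,dt+\sum_{j=1}^n\sigma_j(f_t)\,dW^j_t,\qquad 0\le t\le T . \]
The process $f_t-S_tf_0$ stays in $\mathcal V$, and this is the affine realization. We call
\[ \sigma(h;y)=(\sigma_1(h)(y),\dots,\sigma_n(h)(y))\in\R^n \]
the \emph{volatility curve}. A market price of risk $\psi\in\R^n\setminus\{0\}$ defines the market measure by
\[ \frac{d\mathbf P^\psi}{d\mathbf Q}=\exp\left(\langle\psi,W_T\rangle-\tfrac12|\psi|^2T\right). \]
Under $\mathbf P^\psi$, the process $\hat W_t=W_t-\psi t$ is a Brownian motion.

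\subsection{Portfolios of $k$ Contracts}
A portfolio is a progressively measurable process $\Gamma$ with values in $H_\alpha^*$. Its \emph{exposure} is $\xi_t=(\langle\Gamma_t,\sigma_j(f_t)\rangle)_{j\le n}$. With interest rate $r$, the wealth equation of \cite{BL} reads
\[ dX_t=rX_t\,dt+\langle\xi_t,d\hat W_t+\psi\,dt\rangle,\qquad X_0=x>0 . \]
The portfolio is admissible if $\E^\psi\int_0^T|\xi_t|^2dt<\infty$.

Fix $Y\in(0,\infty]$ and $L\in[1,\infty]$. A \emph{portfolio of $k$ contracts} is an admissible portfolio $\Gamma_t=\sum_{i=1}^kw_i(t)\delta_{y_i(t)}$, with progressively measurable real $w_i$ and $y_i$, which at all times satisfies
\begin{equation}\label{eq:constraints}
0\le y_i\le Y,\qquad \sum_{i=1}^k|w_i\sigma(h;y_i)|\le L\,\Big|\sum_{i=1}^kw_i\sigma(h;y_i)\Big|
\end{equation}
with $h=f_t$. Thus $Y$ is the longest maturity available, and $L$ bounds the \emph{leverage}, the ratio of gross to net volatility. The value $\infty$ means that the constraint in question is absent. Both roll-over positions and contracts with fixed delivery dates are included.

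We denote by $\mathcal E(h)$ the set of vectors $\sum_iw_i\sigma(h;y_i)$ subject to \eqref{eq:constraints}. It is a \emph{cone}, by which we always mean a set closed under multiplication by all real numbers. In a Gaussian model we drop $h$ from the notation.

\subsection{The Loss from Holding Few Contracts}
Let $V(\psi)$ be the supremum of $\E^\psi\log X_T$ over all admissible portfolios, where $\log=-\infty$ on $(-\infty,0]$. Let $V_k(\psi)$ be the supremum over portfolios of $k$ contracts. The fraction of the optimal excess growth which is lost is
\[ \Delta(\psi)=\frac{V(\psi)-V_k(\psi)}{V(\psi)-\log x-rT}. \]
The following computation is standard.

\begin{proposition}\label{prop:loss}
We have $V(\psi)=\log x+rT+|\psi|^2T/2$. If an admissible portfolio has $\E^\psi\log X_T>-\infty$, then $X$ is positive, and $\pi=\xi/X$ satisfies
\begin{equation}\label{eq:loss}
V(\psi)-\E^\psi\log X_T=\frac12\,\E^\psi\int_0^T|\pi_t-\psi|^2dt .
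\end{equation}
In a Gaussian model, $\Delta(\psi)=\dist(\psi,\mathcal E)^2/|\psi|^2$.
\end{proposition}

\begin{proof}
By the Cauchy--Schwarz inequality, $(\int_0^T|\xi_t|^2dt)^{1/2}$ is $\mathbf Q$-integrable. Hence $e^{-rt}X_t$ is a continuous $\mathbf Q$-martingale, and $X_T>0$ implies $X>0$. Since the $\sigma_j(h)$ are linearly independent, inverting their Gram matrix gives an admissible portfolio with $\pi=\psi$. Its wealth $X^*$ has $\E^\psi\log X^*_T=\log x+rT+|\psi|^2T/2$. It\^o's formula gives
\[ \log X_T-\log X_T^*=N_T-\tfrac12\langle N\rangle_T,\qquad N=\int\langle\pi-\psi,d\hat W\rangle . \]
As $\E^\psi\exp(N_T/2-\langle N\rangle_T/8)\le1$, the positive part of $N_T-\langle N\rangle_T/4$ is integrable. So $\E^\psi\langle N\rangle_T=\infty$ would force $\E^\psi\log X_T=-\infty$. Thus $N$ is a martingale, and the first two claims follow. In a Gaussian model, $\pi_t\in\mathcal E$ for every portfolio of $k$ contracts. Conversely, every constant $\pi\in\mathcal E$ is obtained with constant $y_i$ and positions proportional to wealth.
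\end{proof}

In a Gaussian model, $\Delta$ describes the loss for any increasing concave utility, in the spirit of \cite{DH}. Indeed, the supremum of the Sharpe ratios $\langle\xi,\psi\rangle/|\xi|$ over $\mathcal E\setminus\{0\}$ is $s=|\psi|\sqrt{1-\Delta(\psi)}$, and each such $\xi$ can be traded as a single asset. On the other hand, the wealth of a portfolio of $k$ contracts is dominated by the solution of $dX=rX\,dt+|\xi|(dB+s\,dt)$ for a scalar Brownian motion $B$. By conditioning on $B$ and using Jensen's inequality, we see that the investor does no better than with one asset of Sharpe ratio $s$.

Until further notice we fix $1\le k\le n/2$ and $0<\eps\le1/2$, and write
\begin{equation}\label{eq:parameters}
\beta=\frac nk,\quad \varrho=\sqrt\eps,\quad \delta=\frac\varrho\beta,\quad \ell=\beta\log\frac1\eps,\quad d_*=n\eps^{1-\beta/2}.
\end{equation}
Note that $\ell>1$, $\beta\le C\ell$ and $\log(1/\delta)\le C\ell$. The uniform probability measure on a sphere centred at the origin is denoted by $\mu$.

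\section{Geometry of Finite-dimensional Realizations}

\subsection{Exposures of Few Contracts: A Volume Bound}
We want to bound the proportion of the unit sphere which lies close to $\mathcal E(h)$. Discretizing the maturities is inefficient, because a highly leveraged spread is very sensitive to them. We count polynomials instead.

\begin{definition}
A cone $\mathcal K\subset\R^n$ has \emph{complexity at most $D$} if, for every $j\ge0$, the restrictions to $\mathcal K$ of the homogeneous polynomials of degree $j$ form a space of dimension at most $D(j+1)$.
\end{definition}

Complexity is subadditive under unions. The cone generated by a polynomial curve $p$ of degree less than $D$ has complexity at most $D$, since $P(p(y))$ has degree at most $j\deg p$ when $P$ has degree $j$. Similarly, suppose that the components of a curve are combinations of $d$ exponentials with exponents in arithmetic progression. Then its cone has complexity at most $d$, since sums of $j$ exponents take at most $j(d-1)+1$ values.

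\begin{proposition}\label{prop:volume}
Let $\mathcal K$ be a cone of complexity at most $D$, where $D\ge k$, and let $\mathcal K_k$ be the set of sums of $k$ elements of $\mathcal K$. Then
\[ \mu\{\psi:|\psi|=1,\ \dist(\psi,\mathcal K_k)\le\varrho+2\delta\}\le\left(C\ell^7D/d_*\right)^k . \]
\end{proposition}

\begin{proof}
Let $x_1,\dots,x_N$ be a maximal set of points of $\mathcal K_k$ in the closed unit ball with mutual distances at least $\delta$. Comparison of volumes gives $N\le(3/\delta)^n$. We improve this estimate by a rank argument of a familiar kind, cf.\ \cite{Alon}. Put $m=\lceil2n\delta^{-1}\log(6/\delta)\rceil$, let $\mathcal T_m$ be the Chebyshev polynomial of degree $m$, and define
\[ P_i(x)=\mathcal T_m\left(1+\tfrac12(\delta^2-|x-x_i|^2)\right). \]
Then $|P_i(x_j)|\le1$ for $j\ne i$, whereas
\[ P_i(x_i)\ge\tfrac12(1+\delta)^m\ge\tfrac12e^{m\delta/2}\ge N . \]
The matrix $(P_i(x_j))$ is strictly diagonally dominant, hence invertible. Therefore $N\le H$, where $H$ is the dimension of the space of polynomials of degree at most $2m$ restricted to $\mathcal K_k$.

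To estimate $H$, choose for each $j$ a basis of the homogeneous polynomials of degree $j$ restricted to $\mathcal K$. Let $\mathcal B$ be the disjoint union of these bases. If $\deg P\le2m$, the function $P(z_1+\dots+z_k)$ on $\mathcal K^k$ is a combination of products $g_1(z_1)\cdots g_k(z_k)$ with $g_i\in\mathcal B$ and $\sum_i\deg g_i\le2m$. It is symmetric in $z_1,\dots,z_k$, so it is also a combination of the symmetrized products. Hence $H$ is at most the number of multisets of $k$ elements of $\mathcal B$ with total degree at most $2m$. The generating function of multisets gives, for $0<s,t<1$,
\[ H\le s^{-k}t^{-2m}\prod_{g\in\mathcal B}\left(1-st^{\deg g}\right)^{-1}
\le s^{-k}t^{-2m}\exp\left(\frac s{1-s}\,\frac D{(1-t)^2}\right). \]
Put $q=2m/k$ and $Z=D(q+1)^2$, and take $t=q/(q+1)$ and $s=k/(k+Z)$. Then $t^{-2m}\le e^k$, and the exponential equals $e^k$. Since $q+1\le C\ell^3/\varrho$ and $Z\ge k$, we obtain
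\begin{equation}\label{eq:packing}
N\le e^{2k}(1+Z/k)^k\le\left(\frac{C\ell^7D}{n\eps}\right)^k .
\end{equation}

Finally, let $\psi$ belong to the set in the statement. An approximation $\xi\in\mathcal K_k$ of $\psi$ can be replaced by the orthogonal projection of $\psi$ on $\R\xi$, which has norm at most one. Since $\mathcal K_k$ is a cone, every point $t\psi$, $0\le t\le1$, is therefore within $\varrho+3\delta$ of some $x_i$. By comparing volumes, we find that the measure in question is at most
\[ N(\varrho+3\delta)^n\le N\varrho^ne^{3k}=N\left(e^3\eps^{\beta/2}\right)^k . \]
Together with \eqref{eq:packing}, this proves the claim.
\end{proof}

For a polynomial curve of degree less than $d$, one could instead apply \cite[Theorem 2.6 and Lemma 2.15]{ZK} to the map $(w,y)\mapsto\sum_iw_ip(y_i)$. This gives $d^{2k+1}n^{O(k)}$ in place of the factor $(C\ell^7d/n)^k$ in \eqref{eq:packing}. It would lead to a threshold of at most about $\sqrt{d_*}$. For $d=O(n)$ and $\eps=1/2$, it would give a lower bound for $k$ of order $n/\log n$ instead of $n$.

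\subsection{Polynomial Approximation of the Volatility Curve}
In general the cone of a quasi-exponential curve has infinite complexity. We therefore approximate the curve by polynomial ones. The error must be small relative to the volatility at each maturity, since a contract of low volatility can be held in large amounts. In this subsection, $F:\R\to\R^n$ has its components in a space of dimension at most $d$ which is invariant under $A$, and $0<\eta\le1/2$.

\begin{proposition}\label{prop:approx}
Suppose that the spectrum lies in the disc $|a-c|\le\Lambda$ with $c$ real, and let $I$ be a compact interval. Then there is a polynomial curve $p:\R\to\R^n$ of degree less than $C(d+\Lambda|I|+\log(1/\eta))$ such that
\[ |F(y)-e^{cy}p(y)|\le\eta|F(y)|,\qquad y\in I . \]
\end{proposition}

\begin{proof}
It suffices to treat one component $g\ne0$. After multiplying by $e^{-cy}$ and changing the variable, we may assume that $c=0$ and $I=[0,1]$. Let $M(R)=\max_{|z|\le R}|g(z)|$.

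We begin with a growth estimate due to Tijdeman \cite{Tijdeman}, whose short proof we include. There are $a_1,\dots,a_d$ of modulus at most $\Lambda$ with $\prod_i(A-a_i)g=0$. Newton's interpolation formula for $e^{zA}$ gives
\[ g(z)=\sum_{j=0}^{d-1}c_j(z)\Big(\prod_{i\le j}(A-a_i)g\Big)(0), \]
where $c_j(z)$ is the divided difference of $a\mapsto e^{az}$ at $a_1,\dots,a_{j+1}$. The Hermite--Genocchi formula shows that $|c_j(z)|\le|z|^je^{\Lambda|z|}/j!$. By Cauchy's estimates, the other factor is bounded by $\sum_i\binom ji\Lambda^{j-i}i!\,M(1)\le j!\,e^\Lambda M(1)$. Thus
\[ M(9)\le e^\kappa M(1),\qquad \kappa=d\log9+10\Lambda . \]

Choose $z_0$ with $|z_0|\le1$ and $|g(z_0)|=M(1)$. Write $g=PG$, where $P$ is the monic polynomial whose zeros are those of $g$ in $|z-z_0|\le4$, with multiplicities. Jensen's formula gives $\deg P\le\kappa/\log2$. On $|z-z_0|=8$ we have $|P(z)|\ge4^{\deg P}\ge|P(z_0)|$. Hence
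\[ |G(z)|\le e^\kappa|G(z_0)|,\qquad|z-z_0|\le8 . \]
The function $\kappa-\log|G/G(z_0)|$ is nonnegative and harmonic in $|z-z_0|<4$. By Harnack's inequality, $|G|\ge e^{-2\kappa}|G(z_0)|$ on the disc $|z-z_0|\le2$, which contains $I$. On this disc, the Taylor polynomial $G_m$ of degree $m-1$ at $z_0$ satisfies
\[ |G-G_m|\le2\cdot4^{-m}e^\kappa|G(z_0)|\le2\cdot4^{-m}e^{3\kappa}|G| . \]
So $|g-PG_m|\le\eta|g|$ on $I$ for some $m\le C(\kappa+\log(1/\eta))$. It remains to take the real part of $PG_m$ on the real line.
\end{proof}

For a real spectrum, we can remove the dependence on $\Lambda$ and $I$ altogether.

\begin{proposition}\label{prop:real}
Suppose that the spectrum is real. Then there is a cone $\mathcal K$ of complexity at most $Cd^4(d+\log(1/\eta))$ which, for every $y\in\R$, contains a point within $\eta|F(y)|$ of $F(y)$.
\end{proposition}

\begin{proof}
We may assume that $F\ne0$. Write $F(y)=\sum_ae^{ay}P_a(y)$ with nonzero polynomial curves $P_a$ and $\sum_a(1+\deg P_a)\le d$. If $G$ is a sum of this form with nonpositive exponents, then
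\begin{equation}\label{eq:turan}
\max_{[0,3s]}|G|\le27^d\max_{[0,s]}|G|,\qquad s>0 .
\end{equation}
This is a form of Tur\'an's first main theorem \cite{Turan}. To verify it, let $0<y\le3s$ and $u=y/(3d)$. We have $\prod_{i=1}^d(S_u-z_i)G=0$ for some $z_i\in(0,1]$. The divided differences of $z^{3d}$ of order $j$ at these points are at most $\binom{3d}j$ in modulus. Newton's formula for $S_u^{3d}$ therefore gives $|G(y)|\le\sum_{j<d}\binom{3d}j2^j\max_{[0,s]}|G|$, and \eqref{eq:turan} follows.

Split the set of exponents at a largest gap between consecutive elements. Split each part in the same way, and continue until singletons remain. This gives a binary tree with fewer than $d$ internal nodes. For a node $J$, let $F_J$ be the corresponding partial sum. If $J$ is internal, write $F_J=F_-+F_+$ for the sums over its lower and upper parts, and let $\gamma$ be the gap between them. Put $\eta'=\eta/(4d)$, $b=d+\log(1/\eta)$ and
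\[ E_J=\{y:\eta'|F_-(y)|<|F_+(y)|<|F_-(y)|/\eta'\}. \]
The boundary points of $E_J$ are zeros of the two functions $|F_+|^2-(\eta')^{\pm2}|F_-|^2$. These are nonzero exponential polynomials with real exponents and order at most $d^2$. By Rolle's theorem, each has fewer than $d^2$ real zeros. Hence $E_J$ consists of at most $2d^2$ intervals.

We claim that each interval has length at most $Cb/\gamma$. After a translation, suppose that $[0,3s]\subset E_J$. After multiplication by an exponential, the exponents of $F_-$ are at most $0$ and those of $F_+$ are at least $\gamma$. Apply \eqref{eq:turan} to $F_-$, and to $e^{-\gamma y}F_+(y)$ with $y$ replaced by $3s-y$. This yields
\[ \max_{[2s,3s]}|F_-|\le27^d\max_{[0,s]}|F_-|,\qquad
\max_{[0,s]}|F_+|\le27^de^{-\gamma s}\max_{[2s,3s]}|F_+| . \]
By the definition of $E_J$, it follows that $e^{\gamma s}\le27^{2d}(\eta')^{-2}$, which proves the claim.

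The exponents in $J$ lie in an interval of length at most $d\gamma$. On each interval of $E_J$, Proposition \ref{prop:approx} thus approximates $F_J$ with relative error $\eta'$ by multiples of a polynomial curve of degree less than $Cdb$. Let $\mathcal K$ be the cone generated by all these curves and by the $P_a$. Its complexity is at most $Cd^4b$.

Given $y$, descend the tree from the root. If the current node $J$ is a leaf, then $F_J(y)\in\mathcal K$ and we stop. If $y\in E_J$, replace $F_J(y)$ by its approximation in $\mathcal K$ and stop. Otherwise pass to a child $J'$ with
\[ |F_J(y)-F_{J'}(y)|\le\eta'|F_{J'}(y)|\le2\eta'|F_J(y)| . \]
There are at most $d$ replacements. The total relative error is therefore at most $(1+2\eta')^d-1\le\eta$.
\end{proof}

\subsection{Existence of Efficient Realizations: A Construction}
We now build volatility curves for which few contracts do well. The curve will run close to a prescribed chain of planes, so that the size and the maturity of one contract control two coordinates. The device is the one-variable case of Viro's patchworking \cite{Viro}. Given $u_0,\dots,u_{d-1}\in\R^n$ and $\tau>0$, put $p_\tau(z)=\sum_i\tau^{i^2}u_iz^i$. For $0\le j\le d-2$ and $s\ne0$, define
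\begin{equation}\label{eq:patch}
v_j(s,\tau)=\tau^{j(j+1)}s^{-j}p_\tau(\tau^{-2j-1}s)=\sum_{i=0}^{d-1}\tau^{(i-j)(i-j-1)}s^{i-j}u_i .
\end{equation}
The right-hand side is a polynomial in $\tau$, and $v_j(s,0)=u_j+su_{j+1}$. Fix $a>\alpha/2$ and $0<y_0<Y$, and set
\begin{equation}\label{eq:curve}
\sigma(y)=e^{-ay}p_\tau(R(y-y_0)).
\end{equation}
Suppose that $\tau>0$ and a bounded set of nonzero values of $s$ are given. If $R$ is large enough, each of the vectors $v_j(s,\tau)$ is a real multiple of some $\sigma(y)$ with $0\le y\le Y$.

The next proposition holds for any $k\ge1$.

\begin{proposition}\label{prop:patch}
Suppose that for every unit vector $\psi$ there is $\xi=\xi_1+\dots+\xi_k$ such that each $\xi_i$ lies in one of the spaces $\Span\{u_j,u_{j+1}\}$, and
\[ |\psi-\xi|<\varrho,\qquad\sum_i|\xi_i|<L|\xi| . \]
Then there is a Gaussian Laguerre $(n,d)$-model with $\Delta(\psi)\le\eps$ for all $\psi\ne0$.
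\end{proposition}

\begin{proof}
The inequalities are strict, so we may assume that $\xi_i=w_iv_{j_i}(s_i,0)$ with $s_i\ne0$. They remain true for all unit vectors near $\psi$ when $\xi_i$ is replaced by $w_iv_{j_i}(s_i,\tau)$ with $\tau$ small. By compactness of the sphere, one $\tau>0$ and finitely many values of $s$ serve all unit vectors. For large $R$, the curve \eqref{eq:curve} then has $\dist(\psi,\mathcal E)<\varrho$ whenever $|\psi|=1$. Since $\varrho<1$, its values span $\R^n$, so its components are linearly independent. Now apply Proposition \ref{prop:loss}.
\end{proof}

It remains to find a small family of planes. We use the covering theorem of Rogers \cite{Rogers} in the following form: for $q\ge1$ and $0<\lambda<1$, the unit ball of $\R^q$ can be covered by at most $Cq^{5/2}\lambda^{-q}$ balls of radius $\lambda$. (For $q<9$, the elementary bound $(3/\lambda)^q$ suffices.) By projection, the centres can be taken in the unit ball. As in \cite{JK}, each term will reduce the error left by its predecessors. In addition, it will match two coordinates of its own.

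\begin{proposition}\label{prop:block}
Let $j\ge1$ and $b\ge2j$ be integers. There is a family of at most
\[ Cjb^{7/2}\log(4b^2/\varrho)\,\varrho^{2-b/j} \]
pairs of vectors in $\R^b$ with the following property. Every unit vector is at distance less than $\varrho$ from a sum of $j$ vectors, each of which has norm at most $4$ and lies in the span of one of the pairs.
\end{proposition}

\begin{proof}
Put $q=b-2j$ and write $\R^b=\R^{2j}\oplus\R^q$. Let $e_1,e_1',\dots,e_j,e_j'$ be the standard basis of the first summand. Set
\[ \lambda=((1-1/b)\varrho)^{1/j},\qquad w_0=\varrho/(4b^2). \]
Let $\mathcal N$ be the set of centres of a Rogers covering of the unit ball of $\R^q$ with radius $\lambda/(1+1/b)$, and let $\mathcal N=\{0\}$ if $q=0$. Since $q<b$, we have $|\mathcal N|\le Cb^{5/2}\varrho^{-q/j}$. Let $\mathcal G$ consist of the numbers $w_0(1+1/b)^m\le1$, $m=0,1,\dots$, so that $|\mathcal G|\le3b\log(1/w_0)$. Our pairs are
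\[ \left(e_i+\lambda^{i-1}\nu/g,\ e_i'\right),\qquad1\le i\le j,\quad\nu\in\mathcal N,\quad g\in\mathcal G . \]
Their number is as stated.

Consider a unit vector $\sum_i(t_ie_i+t_i'e_i')+z_0$ with $z_0\in\R^q$. Put $w_i=t_i$ if $|t_i|\ge w_0$, and $w_i=w_0$ otherwise. Choose $g_i\in\mathcal G$ with $g_i\le|w_i|\le(1+1/b)g_i$. Suppose that $z_{i-1}$ has been defined and $|z_{i-1}|\le\lambda^{i-1}$. Then $g_iz_{i-1}/(w_i\lambda^{i-1})$ lies in the unit ball, so it is within $\lambda/(1+1/b)$ of some $\nu_i\in\mathcal N$. Define
\[ z_i=z_{i-1}-w_i\lambda^{i-1}\nu_i/g_i,\qquad\xi_i=w_i\left(e_i+\lambda^{i-1}\nu_i/g_i\right)+t_i'e_i' . \]
Then $|z_i|\le\lambda^i$ and $|\xi_i|\le4$. The given vector differs from $\sum_i\xi_i$ by $z_j+\sum_i(t_i-w_i)e_i$. The norm of this difference is at most $(1-1/b)\varrho+2jw_0<\varrho$.
\end{proof}

\section{The Portfolio Problem Revisited: The Number of Contracts}

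We can now prove the lower bound. Recall the parameters \eqref{eq:parameters}.

\begin{theorem}\label{thm:lower}
Consider an $(n,d)$-model, and let $1\le k\le n/2$ and $0<\eps\le1/2$. Define $D$ in any of the following ways which applies:
\begin{itemize}
\item[(A)] $D=d+\Lambda Y+\log L$, if $Y$ and $L$ are finite;
\item[(B)] $D=d^4(d+\log L)$, if the spectrum is real and $L$ is finite;
\item[(C)] $D=d$, if the model is a Laguerre model, or if its spectrum consists of $d$ distinct numbers in arithmetic progression.
\end{itemize}
Then, for every $\vartheta>0$, we have $\Delta(\psi)>\eps$ for all $\psi$ on the sphere $|\psi|=\vartheta$ outside a set of $\mu$-measure at most
\[ e^{\vartheta^2T}\left(C\ell^{10}D/d_*\right)^k . \]
In a Gaussian model the factor $e^{\vartheta^2T}$ can be omitted.
\end{theorem}

\begin{proof}
Let $G$ be the set of pairs $(h,\psi)$ with $|\psi|=\vartheta$ such that $|\psi-\xi|\le(\varrho+\delta)\vartheta$ for some $\xi\in\mathcal E(h)$. By restricting the $w_i$ and $y_i$ to compact sets, we see that $G$ is a countable union of closed sets.

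Fix $h$ and put $F=\sigma(h;\cdot)$. In cases (A) and (B), apply Proposition \ref{prop:approx} or Proposition \ref{prop:real} with $\eta=\delta/L$. As $\log(1/\eta)\le\log L+C\ell$, we get a cone $\mathcal K$ of complexity at most $C\ell D$ which approximates $F(y)$ with relative error $\eta$ for all $0\le y\le Y$. By \eqref{eq:constraints}, every $\xi\in\mathcal E(h)$ is then within $\delta|\xi|$ of $\mathcal K_k$. In case (C) the same holds for the cone generated by $F$ itself. If $(h,\psi)\in G$, orthogonal projection on $\R\xi$ allows us to take $|\xi|\le\vartheta$. Hence $\dist(\psi/\vartheta,\mathcal K_k)\le\varrho+2\delta$. Since $D\ge d\ge n$, Proposition \ref{prop:volume} gives
\begin{equation}\label{eq:section}
\mu\{\psi:(h,\psi)\in G\}\le p:=\left(C\ell^8D/d_*\right)^k\qquad\text{for every }h .
\end{equation}
In a Gaussian model, Proposition \ref{prop:loss} now completes the proof.

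In general the law of $f_t$ under $\mathbf P^\psi$ depends on $\psi$, and the curve might drift towards favourable states. Its law under $\mathbf Q$, however, does not depend on $\psi$. Put
\[ \phi(\psi)=\frac1T\int_0^T\mathbf P^\psi((f_t,\psi)\in G)\,dt . \]
The Cauchy--Schwarz inequality gives $\mathbf P^\psi(E)^2\le e^{\vartheta^2T}\mathbf Q(E)$ for every event $E$. By Jensen's inequality, Fubini's theorem and \eqref{eq:section},
\[ \int\phi^2d\mu\le e^{\vartheta^2T}p . \]
A portfolio of $k$ contracts with positive wealth has $\pi_t\in\mathcal E(f_t)$. Thus \eqref{eq:loss} yields
\[ \Delta(\psi)\ge\eps(1+1/\beta)^2(1-\phi(\psi)). \]
So $\Delta(\psi)\le\eps$ implies $\phi(\psi)\ge1/(\beta+1)$. By Markov's inequality, this happens on a set of measure at most $(\beta+1)^2e^{\vartheta^2T}p$. Finally, $(\beta+1)^2\le(C\ell^2)^k$.
\end{proof}

Theorem \ref{thm:lower} shows that a small loss is exponentially rare once $D$ is well below $d_*/\ell^{10}$ and $\vartheta^2T=O(k)$. For instance, suppose that $d$, $\Lambda Y$ and $\log L$ are $O(n)$ and that $\vartheta^2T$ is bounded. Then a positive proportion of $n$ contracts is needed to keep half of the excess growth, except for an exponentially small set of directions. The leverage may here be exponentially large in $n$. The next result shows that the threshold in (A) and (C) cannot be raised by more than a power of $\ell$.

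\begin{theorem}\label{thm:upper}
Let $1\le k\le n/2$, $0<\eps\le1/2$, $Y>0$ and $L\ge16k$. There is a Gaussian Laguerre $(n,d)$-model with $d\le C\ell^5d_*$ such that $\Delta(\psi)\le\eps$ for every $\psi\ne0$.
\end{theorem}

\begin{proof}
Put $J=\lceil\log(1/\eps)\rceil$. If $k\ge J$, divide the $k$ contracts into groups whose sizes lie in $[J,2J)$. Otherwise use a single group. To a group of size $j$ assign the space $\R^b$ with $b=\lceil\beta j\rceil$. Then $2j\le b\le2\beta J\le C\ell$. Moreover $b/j\le\beta+1/J$, also when $k<J$, since $b=n$ in that case. Hence
\[ \varrho^{2-b/j}\le e^{1/2}\eps^{1-\beta/2}. \]
Apply Proposition \ref{prop:block} to each group. The total number of pairs is at most $Ck\ell^{9/2}\eps^{1-\beta/2}$.

The orthogonal sum of the spaces $\R^b$ has dimension at least $n$, so we can regard $\R^n$ as a subspace of it. Project all the pairs orthogonally on $\R^n$ and list them, one pair after another, as $u_0,\dots,u_{d-1}$. Then $d\le C\ell^5d_*$. Given a unit vector $\psi\in\R^n$, approximate its component in each $\R^b$ by a rescaled sum from Proposition \ref{prop:block}, and project. This gives $\xi=\xi_1+\dots+\xi_k$ with $|\psi-\xi|<\varrho$ and $\sum_i|\xi_i|\le4k$. Since $|\xi|>1-\varrho>1/4$, Proposition \ref{prop:patch} applies.
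\end{proof}

We now drop the standing assumption $k\le n/2$ and solve for the number of contracts. Let $Y=L=\infty$, $d\ge n\ge2$ and $0<\eps\le1/2$. Denote by $K(n,d,\eps)$ the least $k$ for which some Gaussian Laguerre $(n,d)$-model has $\Delta(\psi)\le\eps$ for all $\psi\ne0$.

\begin{corollary}\label{cor:number}
Put
\[ k_*=\frac n2\cdot\frac{\log(1/\eps)}{\log(1/\eps)+\log(d/n)} . \]
Then $k_*/C\le K(n,d,\eps)\le Ck_*+1$. Moreover,
\[ (1-o(1))k_*\le K(n,d,\eps)\le(1+o(1))k_*+1 \]
as $d/(n\eps)\to\infty$, uniformly in the three parameters.
\end{corollary}

\begin{proof}
Write $K=K(n,d,\eps)$ and $R=d/(n\eps)\ge2$. For any $k$, we have $d/d_*=Re^{-\ell/2}$ and $k/k_*=2\ell^{-1}\log R$. If $K>n/2$, then $K\ge k_*$. Otherwise Theorem \ref{thm:lower}(C) with $k=K$ gives $e^{\ell/2}\le C\ell^{10}R$. Thus $\ell\le C\log R$, and $\ell\le(2+o(1))\log R$. This proves the lower bounds.

Proposition \ref{prop:patch}, applied to the standard basis of $\R^n$, shows that $K\le\lceil n/2\rceil$. Here and below we may enlarge $\mathcal V$ to dimension $d$. This gives the upper bound when $R$ is bounded, since $k_*$ is then of order $n$. Now fix $0<\gamma<1$ and let $k=\lceil k_*/\gamma\rceil$. If $k>n/2$, then $K\le k$. Otherwise $\ell\le2\gamma\log R$ implies $C\ell^5d_*\le d$ once $R$ exceeds a constant depending only on $\gamma$. Then $K\le k$ by Theorem \ref{thm:upper}.
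\end{proof}

As $\eps\to0$, the number $k_*$ tends to $n/2$. This is also the answer for exact optimality, and a realization of linear size attains it.

\begin{theorem}\label{thm:exact}
Let $Y>0$ and $L=\infty$.
\begin{itemize}
\item[(A)] In every $(n,d)$-model, if $k<n/2$, then for Lebesgue almost every $\psi$ no portfolio of $k$ contracts attains $V(\psi)$.
\item[(B)] For every $n$ there is a Gaussian Laguerre $(n,d)$-model with $d\le3n+1$ in which, for every $\psi\ne0$, the value $V(\psi)$ is attained by $\lceil n/2\rceil$ contracts with constant times to maturity, chosen in dependence on $\psi$.
\end{itemize}
\end{theorem}

\begin{proof}
(A) The set $\mathcal E(h)$ lies in a smooth image of $\R^{2k}$, so it is a Lebesgue null set. As in the proof of Theorem \ref{thm:lower}, the set $\{(h,\psi):\psi\in\mathcal E(h)\}$ is Borel. By Fubini's theorem, almost every $\psi$ satisfies $\psi\notin\mathcal E(f_t)$ for $dt\otimes\mathbf Q$-almost all $(t,\omega)$. Since $\mathbf P^\psi$ is equivalent to $\mathbf Q$, the right-hand side of \eqref{eq:loss} is then positive.

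(B) It suffices to find a model with $\mathcal E=\R^n$. Suppose first that $n=2k$. Let $d=3n-2$, and choose $u_0,\dots,u_{d-1}\in\R^n$ whose $nd$ coordinates are algebraically independent over the rationals. Group them into the $k+n-1$ pairs $(u_{2i},u_{2i+1})$.

Let $\psi\ne0$, and let $\mathbb F$ be the field generated by the ratios of its coordinates to a fixed nonzero one. The transcendence degree of $\mathbb F$ is at most $n-1$. By additivity of transcendence degree, we can delete at most $n-1$ of the coordinates of the $u_j$ so that the others are algebraically independent over $\mathbb F$. At least $k$ pairs are unaffected. Choose $k$ of them, say $(u_{j_i},u_{j_i+1})$, $1\le i\le k$. The determinant of these $n$ vectors is a nonzero polynomial in their coordinates. So is each determinant obtained by replacing one vector by $\psi$, and after scaling $\psi$ its coefficients lie in $\mathbb F$. Hence none of these determinants vanishes. By Cramer's rule,
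\[ \psi=\sum_{i=1}^kw_i(u_{j_i}+s_iu_{j_i+1})\qquad\text{with all }w_i,s_i\ne0 . \]

Consider the map $(w,s,\tau)\mapsto\sum_iw_iv_{j_i}(s_i,\tau)$ given by \eqref{eq:patch}. At the point just found and $\tau=0$, its derivatives in $(w,s)$ are the vectors $u_{j_i}+s_iu_{j_i+1}$ and $w_iu_{j_i+1}$. These form a basis. By the implicit function theorem, there is a neighbourhood of $\psi$ which lies in the image of the map for every sufficiently small $\tau$, with the $s_i$ bounded and nonzero. By compactness, one $\tau>0$ and one bounded set of values of $s$ serve the whole unit sphere. For large $R$, the curve \eqref{eq:curve} thus has $\mathcal E=\R^n$.

If $n$ is odd, carry out the construction in $\R^{n+1}$ and delete the last component of $\sigma$. Then $k=(n+1)/2$ and $d=3n+1$.
\end{proof}

Some enlargement of the realization is needed in (B). In a Gaussian Laguerre model with $d=n\ge4$, the volatility curve is projectively an arc of the rational normal curve of degree $n-1$. Binary forms of this degree with distinct real roots have real Waring rank $n-1$, see \cite[Theorem 2.2]{BS} and the references there. So an open set of $\psi$ requires at least $n-1$ contracts. In the language of real rank, Theorem \ref{thm:exact} provides rational curves of degree at most $3n$ in $\mathbf P^{n-1}$ whose maximal real rank equals the generic complex rank $\lceil n/2\rceil$. Curves at the opposite extreme are constructed in \cite[Theorem 2.10]{BS}.

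We have not optimized the powers of $\ell$. We do not know whether the factor $d^4$ in Theorem \ref{thm:lower}(B) can be removed, or whether any bound on the leverage is needed in (A) and (B) of that theorem. The term $\Lambda Y$, on the other hand, cannot be omitted when the volatility oscillates.

\begin{example}
Let $\sigma_j(y)=e^{-ay}\cos(\omega_jy)$, where $a>\alpha/2$ and $\omega_1,\dots,\omega_n>0$ are linearly independent over the rationals. This is a Gaussian $(n,2n)$-model. By Kronecker's theorem, the vectors $e^{ay}\sigma(y)$, $y\ge0$, are dense in $[-1,1]^n$. With $k=1$, $L=1$ and $Y=\infty$, we therefore have $\Delta(\psi)=0$ for every $\psi\ne0$.
\end{example}

We close with the two-factor energy model discussed at the end of \cite{BL}. There $n=d=2$ and $\sigma(y)=(\sigma_1,\sigma_2e^{-ay})$ with positive constants $\sigma_1,\sigma_2,a$. The investment problem is interpreted as the choice of two positions, one at each end of the curve. Suppose that $\psi_1\ne0$ and $e^{-aY}<\sigma_1\psi_2/(\sigma_2\psi_1)\le1$. Then $\psi$ is parallel to $\sigma(y^*)$, where
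\[ y^*=\frac1a\log\frac{\sigma_2\psi_1}{\sigma_1\psi_2}, \]
and a single roll-over contract with time to maturity $y^*$ is optimal. The choice of maturity does the work of the second position. Theorem \ref{thm:exact} shows that, in a suitable model, this halving is possible for any number of factors and every market price of risk. Theorems \ref{thm:lower} and \ref{thm:upper} give the dimension of the realization that a further reduction requires.

\end{document}
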